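# A SIGN-FLIPPING PROOF OF THE SET-SIMCLR GENERALIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Lee et al. (2023) bounds the downstream loss of a fine-tuned binary classifier in terms of the contrastive loss of its encoder and its distance from the initialization. The difficult part is to control all classifiers in a ball at once, which is normally done with a contraction inequality proved by induction over the sample. We show that no contraction inequality is needed. Raising one Rademacher sign can only raise the corresponding loss at the maximizing classifier, and so can only lower the loss of the opposite label. Since the two losses differ by a linear function, Cauchy–Schwarz finishes the estimate. This gives a short proof of the theorem with smaller constants. Like the original proof, ours takes the ball to be independent of the support set, and we show that the statement is false without this convention.

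## 1 INTRODUCTION

A central question in unsupervised meta-learning is why features learned without labels help a classifier trained on few labels. Lee et al. (2023) study it for Set-SimCLR, which learns an encoder contrastively, initializes a linear classifier with set representations, and fine-tunes the classifier on a support set. Their Theorem 1 weighs the training loss saved by fine-tuning against the distance that the weights travel.

Their proof passes from the cross-entropy loss to a linear function through the vector-contraction inequality of Maurer (2016). That inequality rests on the sharp Khintchine inequality (Szarek, 1976) and an induction that replaces one summand at a time. With two classes one can use scalar contraction instead, which removes the Khintchine inequality but keeps the induction.

We remove the induction too. Instead of transforming one maximization problem into another, we keep the original problem and compare its maximizers at two neighboring sign vectors. The comparison takes one line and applies to every example at once.

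Our contributions are these:

- We replace the contraction step by a direct sign-flipping argument.
- We derive the full theorem, with half the complexity term, quoting only the inequalities of Jensen, Cauchy–Schwarz and McDiarmid.
- We show that the fixed-ball convention, implicit in the original proof, cannot be dropped.

## 2 RELATED WORK

**Contrastive Learning Theory** Arora et al. (2019, Lemma 4.3) use Jensen's inequality to bound the loss of the mean classifier by the contrastive loss. Lee et al. (2023) combine this argument with uniform convergence to cover fine-tuning. We keep the Jensen step unchanged.

**Uniform Convergence for Linear Classifiers** The standard method combines symmetrization, contraction and bounded differences (Bartlett & Mendelson, 2002). Amir et al. (2022, Lemma 2.1) state the in-expectation bound for a ball with an arbitrary center. Scalar contraction is due to Ledoux & Talagrand (1991). The simplest proof we know is the induction of Meir & Zhang (2003), and recent expositions also argue by induction (Bandeira et al., 2026, Theorem 9.7). Nakakita (2024) treats logistic regression by a longer PAC-Bayes argument under different assumptions. Our use of symmetrization and bounded differences is standard.

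**Label Symmetry and Monotonicity** Patrini et al. (2016) exploit the fact that the logistic losses of the two labels differ by a linear function. They use it to split off a label-free term, which still needs its own Rademacher bound. Comparing two optimality conditions is a familiar device in monotone comparative statics (Topkis, 1978). Following monotonicity with Cauchy–Schwarz echoes the $\sqrt n$ bound on the total influence of a monotone Boolean function (O'Donnell, 2014, Chapter 2). We claim only the combination of these ideas as a replacement for contraction, which we have not seen elsewhere.

## 3 METHOD

We fix the setting, recall the Jensen step, and then give the new argument. Sections 3.2 and 3.3 and Appendix A make up the entire proof.

### 3.1 PROBLEM STATEMENT

**Data and Losses** Under $\mathcal D$, the label $y$ is uniform on $\{1,2\}$ and the input is $\mathbf x\sim\mathcal D_y$. Write $\bar y=3-y$. The encoder $f$ is fixed, takes values in $\mathbb R^d$, and satisfies $C_f=\mathbb E\|f(\mathbf x)\|_2^2<\infty$. The support set $D^s=((\mathbf x_i,y_i))_{i=1}^n$ consists of independent draws from $\mathcal D$. With $\psi(u)=\log(1+e^{-u})$, the cross-entropy loss is

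$$\ell(q,y)=\log(e^{q_1}+e^{q_2})-q_y=\psi(q_y-q_{\bar y}).$$

For $W\in\mathbb R^{2\times d}$, put

$$L(W)=\mathbb E_{\mathcal D}\,\ell(Wf(\mathbf x),y),\qquad \ell_i(W)=\ell(Wf(\mathbf x_i),y_i),\qquad \hat L(W)=\frac1n\sum_{i=1}^n\ell_i(W).$$

For the contrastive loss, draw independent uniform labels $y^+,y^-$. Given these, draw $\mathbf x^+,\mathbf x^{++}\sim\mathcal D_{y^+}$ and $\mathbf x^-\sim\mathcal D_{y^-}$ independently, and set

$$L^{\mathrm{SimCLR}}(f)=\mathbb E\,\psi\big(f(\mathbf x^{++})^\top(f(\mathbf x^+)-f(\mathbf x^-))\big).$$

**Classifiers** The mean classifier $A$ has rows $\mu_y=\mathbb E_{\mathbf x\sim\mathcal D_y}f(\mathbf x)$. The fine-tuned weight $W_t$ may depend on $D^s$ in any way, provided it lies in

$$\mathcal W=\{W:\|W-W_0\|_F\le\Delta_t\}.$$

The center $W_0$ and the radius $\Delta_t\ge0$ do not depend on $D^s$. The original proof assumes the same when it applies uniform convergence to $\mathcal W$ (see Section 4.3). In the notation of Lee et al., $L^t_{\mathrm s}(f)=L(W_t)$ and $\hat\gamma_t=\hat L(A)-\hat L(W_t)$.

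**Constants** We have $c=\mathbb P(y^+\ne y^-)^{-1}=2$ and $\zeta=c\,\mathbb P(y^+=y^-)\log2=\log2$. The constant $C_\ell$ bounds the losses that occur: almost surely, $\ell(Wf(\mathbf x),y)\le C_\ell$ for all $W\in\mathcal W\cup\{A\}$. Finally, $L_\ell$ is the Euclidean Lipschitz constant of $\ell(\cdot,y)$. It equals $\sqrt2$, because $\|\nabla_q\ell\|_2=\sqrt2\,(1-e^{-\ell})$. Appendix B.1 covers the reading in which $L_\ell$ is a smaller, local constant.

### 3.2 CONTRASTIVE LOSS AND THE MEAN CLASSIFIER

Following Arora et al. (2019), apply Jensen's inequality to the convex function $\psi$, conditionally on $(\mathbf x^{++},y^+,y^-)$:

$$L^{\mathrm{SimCLR}}(f)\ge\mathbb E\,\psi\big(f(\mathbf x^{++})^\top(\mu_{y^+}-\mu_{y^-})\big)=\tfrac12\log2+\tfrac12L(A).$$

The equality holds because, given $(\mathbf x^{++},y^+)\sim\mathcal D$, the label $y^-$ agrees with $y^+$ with probability $1/2$. Hence

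$$L(A)\le cL^{\mathrm{SimCLR}}(f)-\zeta.\tag{1}$$

### 3.3 RADEMACHER AVERAGES BY SIGN FLIPPING

**The Opposite Label** Fix the support set and let $\bar\ell_i(W)=\ell(Wf(\mathbf x_i),\bar y_i)$. Let $Z_i=(\mathbf e_{\bar y_i}-\mathbf e_{y_i})f(\mathbf x_i)^\top$, where $\mathbf e_k$ is the $k$-th standard basis vector. The definition of $\ell$ gives

$$e^{-\ell_i(W)}+e^{-\bar\ell_i(W)}=1,\qquad \ell_i(W)=\bar\ell_i(W)+\langle W,Z_i\rangle,\tag{2}$$

where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

**Flipping One Sign** For each $\xi\in\{-1,1\}^n$, choose a maximizer $V_\xi$ of the continuous function $F_\xi=\sum_i\xi_i\ell_i$ on the compact set $\mathcal W$. Suppose $\xi_i=1$, and let $\xi'$ be $\xi$ with that sign flipped. Then $F_\xi-F_{\xi'}=2\ell_i$, so the optimality of $V_\xi$ and $V_{\xi'}$ gives

$$2\ell_i(V_\xi)=F_\xi(V_\xi)-F_{\xi'}(V_\xi)\ \ge\ F_\xi(V_{\xi'})-F_{\xi'}(V_{\xi'})=2\ell_i(V_{\xi'}).\tag{3}$$

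By the first identity in Eq. 2, $\bar\ell_i(V_\xi)\le\bar\ell_i(V_{\xi'})$. Averaging over all such pairs shows that $\mathbb E_\xi[\xi_i\bar\ell_i(V_\xi)]\le0$ for uniform $\xi$ and every $i$.

**The Linear Term** By the second identity in Eq. 2, only a linear term is left:

$$\begin{aligned}
\mathbb E_\xi\max_{\mathcal W}F_\xi
&\le\mathbb E_\xi\Big\langle V_\xi,\sum_i\xi_iZ_i\Big\rangle
=\mathbb E_\xi\Big\langle V_\xi-W_0,\sum_i\xi_iZ_i\Big\rangle\\
&\le\Delta_t\Big(\mathbb E_\xi\Big\|\sum_i\xi_iZ_i\Big\|_F^2\Big)^{1/2}
=\Delta_t\Big(2\sum_i\|f(\mathbf x_i)\|_2^2\Big)^{1/2}.
\end{aligned}\tag{4}$$

The last three steps use $\mathbb E\xi_i=0$, Cauchy–Schwarz, and $\mathbb E\xi_i\xi_j=0$ for $i\ne j$, respectively.

### 3.4 THEORETICAL GUARANTEE

Eqs. 1 and 4 lead to the following form of the theorem.

**Theorem 1.** *In the setting of Section 3.1, let $\delta\in(0,1)$. With probability at least $1-\delta$, every $W_t\in\mathcal W$ satisfies*

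$$L^t_{\mathrm s}(f)\le cL^{\mathrm{SimCLR}}(f)-\zeta-\hat\gamma_t+\Delta_t\sqrt{\frac{4L_\ell^2C_f}{n}}+2C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{5}$$

*In particular, it satisfies the bound of Lee et al. (2023, Theorem 1):*

$$L^t_{\mathrm s}(f)\le cL^{\mathrm{SimCLR}}(f)-\zeta\log2-\hat\gamma_t+\Delta_t\sqrt{\frac{16L_\ell^2C_f}{n}}+2C_\ell\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{6}$$

Appendix A completes the proof with one symmetrization and one concentration step. Eq. 6 follows from Eq. 5 term by term, since $\log2<1$. The original statement also allows $\delta\ge1$, where it asserts nothing.

## 4 ANALYSIS

We compare the proof with two alternatives and then examine its assumptions.

### 4.1 COMPARISON TO THE ORIGINAL PROOF

The original proof quotes Hoeffding's inequality for $A$, a Rademacher generalization lemma for $\mathcal W$, and Maurer's inequality. It joins two probability estimates by a union bound. Here Eqs. 2 and 3 do the work of Maurer's inequality, including the Khintchine inequality and the induction inside it. The two deviations are merged into one random variable, so concentration is applied only once.

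### 4.2 COMPARISON TO SCALAR CONTRACTION

The shortest alternative we know rewrites the loss in terms of the margin and applies scalar contraction. It also halves the complexity term, so we do not regard that constant as new.

The proof of scalar contraction first generalizes the claim by allowing an arbitrary extra function inside the supremum. It then merges two suprema into a supremum over pairs, applies the Lipschitz bound, removes an absolute value by symmetry, and splits the supremum again. An induction repeats this through $n$ successive maximization problems. Section 3.3 needs none of these steps. The saving comes from monotonicity of the loss in the margin, which contraction ignores. Accordingly, our argument does not replace contraction for general Lipschitz losses.

### 4.3 ABLATION OF THE ASSUMPTIONS

**Balanced Support Sets** The proof uses only that the examples are independent and that their laws average to $\mathcal D$. It therefore also covers 2-way $S$-shot tasks, with exactly $S$ examples per class.

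**Dependence of the Initialization** The Set-SimCLR algorithm computes each row of $W_0$ by applying a set encoder to the support features of one class, whereas the original proof treats $W_0$ as a constant. No proof can bridge this difference for arbitrary set encoders.

**Proposition 2.** *Fix $\delta\in(0,1)$, and let $W_0$ be computed from $D^s$ by classwise max pooling. For every sufficiently large $n$, there are $\mathcal D$ and $f$ for which Eq. 6, with $t=0$ and $\Delta_0=0$, fails with probability at least $1-1/(2n)$.*

The construction is in Appendix B.2. A support-dependent $W_0$ is still covered if it stays within distance $\rho$ of a deterministic matrix $\bar W$. In the manner of Amir et al. (2022), apply Theorem 1 to the ball with center $\bar W$ and radius $\Delta_t+\rho$, taking $C_\ell$ over that ball. When $\rho\le\Delta_t$, the factor of two saved in Eq. 5 recovers Eq. 6.

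## 5 CONCLUSION

We gave an elementary proof of the Set-SimCLR generalization bound in which a comparison of two maximizers replaces the contraction inequality. We also showed that the initialization cannot depend freely on the support set. Like the theorem, the argument concerns two classes. With more classes the loss depends on several margins, and we do not know an equally short proof.

## A PROOF OF THEOREM 1

We use the inequality of McDiarmid (1989) in the following form. If a measurable function $\Phi$ of $n$ independent variables changes by at most $b$ when any one variable is replaced, then $\Phi\le\mathbb E\Phi+b\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

*Proof.* Define

$$\Phi=\max_{W\in\mathcal W}\big[L(W)-\hat L(W)\big]+\hat L(A)-L(A).$$

The maximum of this continuous function of $W$ equals its supremum over a countable dense set, so $\Phi$ is measurable. By the definition of $\hat\gamma_t$, every $W_t\in\mathcal W$ satisfies

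$$L(W_t)\le L(A)-\hat\gamma_t+\Phi.\tag{7}$$

Let $\ell_i'$ be the losses on an independent copy of the support set. Exchanging the $i$-th example with its copy preserves the joint law and negates $\ell_i'-\ell_i$. Since $\mathbb E\hat L(A)=L(A)$, independent uniform signs $\xi_i$ give

$$\mathbb E\Phi\le\frac1n\,\mathbb E\max_{\mathcal W}\sum_i(\ell_i'-\ell_i)=\frac1n\,\mathbb E\max_{\mathcal W}\sum_i\xi_i(\ell_i'-\ell_i)\le\frac2n\,\mathbb E\max_{\mathcal W}F_\xi\le\Delta_t\sqrt{\frac{8C_f}{n}}.$$

The first inequality moves the expectation over the copy outside the maximum. The second splits the maximum and uses that $-\xi$ has the law of $\xi$. The third is Eq. 4 followed by Jensen's inequality for the square root.

Replacing one example changes each of $\hat L(W)$ and $\hat L(A)$ by at most $C_\ell/n$, and hence changes $\Phi$ by at most $2C_\ell/n$. As $8=4L_\ell^2$, McDiarmid's inequality gives, with probability at least $1-\delta$,

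$$\Phi\le\Delta_t\sqrt{\frac{4L_\ell^2C_f}{n}}+2C_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Substituting this and Eq. 1 into Eq. 7 proves Eq. 5, and with it Eq. 6. □

## B ON THE ASSUMPTIONS

### B.1 LOCAL LIPSCHITZ CONSTANTS

Suppose $L_\ell$ is only a Lipschitz constant of $\ell(\cdot,y)$ on the disc of logits $\{Wf(\mathbf x):W\in\mathcal W\}$, for almost every $(\mathbf x,y)$. Put $\lambda=L_\ell/\sqrt2$.

With $q=Wf(\mathbf x_i)$, the loss $\ell_i=\log(1+e^u)$ is strictly increasing in $u=\langle W,Z_i\rangle=q_{\bar y_i}-q_{y_i}$. Every value of $u$ on the disc is attained on the diameter parallel to $(1,-1)$, along which $\|q-q'\|_2=|u-u'|/\sqrt2$. Hence $\ell_i-\lambda u$ is nonincreasing in $u$ over this range.

Use $\ell_i-\lambda\langle W,Z_i\rangle$ in place of $\bar\ell_i$ in Section 3.3. This multiplies the bound in Eq. 4 by $\lambda$, and Appendix A again yields Eq. 5, since $8\lambda^2=4L_\ell^2$.

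### B.2 PROOF OF PROPOSITION 2

*Proof.* Take $d=n^3$, let $\mathcal D_1=\mathcal D_2$ be uniform on $\{1,\dots,d\}$, and set $f(x)=\mathbf e_x$. Max pooling, with the empty set sent to zero, gives $(W_0)_{y,x}=1$ if $(x,y)\in D^s$ and $0$ otherwise. All logits lie in $[0,1]$, so we may take $C_\ell=\psi(-1)$.

The label is uniform and independent of the input, and $\psi(u)+\psi(-u)\ge2\log2$. Thus $L(W_0)\ge\log2$ for every support set.

The rows of $A$ coincide, so $\hat L(A)=\log2$. The contrastive integrand is at most $\log2+\mathbb 1\{x^{++}=x^-\}$, so $L^{\mathrm{SimCLR}}(f)\le\log2+1/d$. With probability at least $1-\binom n2/d\ge1-1/(2n)$, the support inputs are distinct, and then $\hat L(W_0)=\psi(1)$. On this event the right side of Eq. 6 is at most

$$\log2-(\log2)^2+\psi(1)+\frac2{n^3}+2\psi(-1)\sqrt{\frac{\log(2/\delta)}{2n}}.$$

Since $\psi(1)<0.32$ and $(\log2)^2>0.48$, this is below $\log2\le L(W_0)$ for all large $n$. □
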